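\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\fU}{\mathbf{U}}
\newcommand{\fV}{\mathbf{V}}
\newcommand{\fS}{\bm{\Sigma}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\fX}{\mathbf{X}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\bG}{\mathcal{G}_{\fH}}
\newcommand{\CI}{\mathbb{C}_{\mathrm I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Identification in Gaussian MIMO Channels\\ by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a real multiple-input multiple-output (MIMO) channel with white
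Gaussian noise, a fixed and known channel matrix of rank $r$, and a per-antenna
peak-amplitude constraint. Salariseddigh and Deppe showed that its deterministic
identification capacity, on the scale $2^{(n\log n)R}$, lies between $r/4$ and
$r/2$. We give a short, self-contained proof. For the upper bound we round the
codewords. For the lower bound we take integer words of equal norm and decode
with one inner product. Applied to binary digits, the same argument shows that,
for fixed positive error bounds with sum below one, the logarithm of the largest
codebook size is $\frac r2 n\log n+O(n)$. In particular, the capacity is $r/2$.
\end{abstract}

\section{Introduction}

How many messages a channel supports depends on what the receiver is asked to
do. In Shannon's transmission problem \cite{Shannon} it must name the message. In
the identification problem of Ahlswede and Dueck \cite{AD} it holds one candidate
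and must say whether that candidate was sent. For deterministic identification
(DI), where the encoder uses no randomness, $n$ uses of a power-limited Gaussian
channel support $2^{\Theta(n\log n)}$ messages \cite{SPBD}.

With several antennas, the rank $r$ of the channel matrix counts the parallel
scalar channels available \cite{Telatar}. Salariseddigh and Deppe \cite{SD} proved
that, for a fixed known matrix, white noise and a peak constraint, the optimal
coefficient of $n\log n$ lies in $[r/4,r/2]$. They obtain both bounds from volumes
of Euclidean balls and Stirling's formula. Their converse passes through the
fidelity of two Gaussian laws and the Fuchs--van de Graaf inequality. Their
decoder is quadratic, so its analysis needs fourth moments of the noise and a
separate estimate for a cross term.

This paper proves the same theorem by counting words over a finite alphabet. A
linear test can single out a codeword when all codewords lie on a sphere, whereas
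the peak constraint requires them to lie in a cube. The pigeonhole principle
meets both requirements at once: \emph{an integer code in a cube of polynomial
side has only polynomially many norms, so keeping the most frequent norm costs no
rate}. The error analysis is then one application of Chebyshev's inequality. The
converse needs no volumes either, since rounding the entries of a reliable code
to a grid of mesh $\Theta(n^{-1/2})$ is injective.

The pigeonhole step can fix $O(\log n)$ norms as easily as one. Under the same
channel assumptions, and for fixed error bounds, this determines the logarithm of
the optimal codebook size up to $O(n)$. That refinement is proved in the Appendix
and is not used in the proof of the theorem of \cite{SD}.

\subsection{Related Works in the Identification Problem}

For the scalar Gaussian channel, Salariseddigh, Pereg, Boche and Deppe
\cite{SPBD} achieved rate $1/4$ by sphere packing and distance decoding. Boche,
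Deppe, Mahmoodi and Omidi \cite{Galaxy} introduced nested spherical codes with
one-dimensional projection tests and reached $3/8$. Colomer, Deppe, Boche and
Winter \cite{Optimal} then showed that the capacity is $1/2$, by placing
successive spherical codes in orthogonal subspaces. Huffmann and Boche \cite{HB}
used lattice theory to obtain the value $1/2$ for noise with memory and $p$-norm
constraints. General linear Gaussian channels are studied in \cite{Linear}.

The closest predecessor of our lower bound is \cite[Theorem~7]{Optimal}, which
attains rate $1/4$ with a single projection test. It assumes a block power
constraint and quotes an asymptotic bound on the size of spherical codes. In
\cite{Bernoulli}, such codes are moved into a cube by a random rotation, a
concentration estimate on the sphere, and expurgation. Our linear tests, including
their use at several scales, come from \cite{Galaxy,Optimal}. What we change is
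the codebook: two elementary counts replace the spherical-code bound, the random
rotation and the orthogonal subspaces.

The counting devices are classical. The greedy code is Gilbert's \cite{Gilbert},
the choice of the most populated sphere in an integer grid is Behrend's
\cite{Behrend}, and the Appendix uses multilevel coding in the sense of Imai and
Hirakawa \cite{IH}. Hamming-distance codes over fine alphabets were used for DI in
\cite{Dimension,VDB}. Our converse is a Gaussian version of the letterwise
covering argument that \cite{Dimension} gives for finite output alphabets.

\subsection{Notations}

Logarithms have base $2$, and $h$ is the binary entropy function. We treat a
matrix as the vector of its entries, with Euclidean norm $\|\cdot\|$ and inner
product $\ip{\cdot}{\cdot}$. The standard normal distribution function is $\Phi$.
Asymptotic notation refers to $n\to\infty$, with the channel and the error bounds
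fixed.

\section{System Model}

\subsection{MIMO Gaussian Communication Model}

The model is that of \cite{SD}. Fix $\sigma>0$, $P_{\max}>0$ and a matrix
$\fH\in\RR^{N_R\times N_T}$ of rank $r$, all known at both ends. Over $n$ uses,
the channel $\bG$ maps $\fX\in\RR^{N_T\times n}$ to
\[
  \fY=\fH\fX+\fZ ,
\]
where $\fZ$ has independent $\mathcal N(0,\sigma^2)$ entries. An input is
\emph{admissible} if all its entries have absolute value at most
$\sqrt{P_{\max}}$. When $r=0$ the output does not depend on the input and all our
statements are trivial, so we assume $r\ge1$.

\subsection{Rank-Reduced Channel Representation}

Write the reduced singular value decomposition as $\fH=\fU\fS\fV^{\mathsf T}$.
Here $\fU$ and $\fV$ each have $r$ orthonormal columns, and
$\fS=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with
$\sigma_1\ge\dots\ge\sigma_r>0$. Throughout, $N\triangleq rn$, and
$\RR^{r\times n}$ is identified with $\RR^N$.

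\section{Coding Scheme and Preliminaries}

\begin{definition}[Identification Code]
An $(n,M,e_1,e_2)$-code consists of admissible inputs $\fX_i=\fV\fc_i$, with
$\fc_i\in\RR^{r\times n}$, and measurable sets
$\mathcal D_i\subseteq\RR^{N_R\times n}$, for $1\le i\le M$, such that
\[
  P_i(\mathcal D_i)\ge1-e_1,\qquad P_j(\mathcal D_i)\le e_2\quad(j\ne i).
\]
Here $P_i$ is the law of $\fY$ when $\fX_i$ is sent. The two conditions bound the
type I and type II errors, respectively.
\end{definition}

\begin{definition}[Identification Capacity]
A rate $R\ge0$ is achievable if, given any $e_1,e_2>0$, codes with
$M\ge2^{(n\log n)R}$ exist for all large $n$. The capacity $\CI(\bG)$ is the
supremum of these rates.
\end{definition}

The form $\fX_i=\fV\fc_i$ is required in \cite{SD}. Our codes have this form, and
our converse holds without it.

\subsection{Encoding and Equalization}
\label{Sec.Enc}

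Let $q>0$ and $A\triangleq\sqrt{P_{\max}/r}$. A word $\fx\in[0,q]^N$ is sent as
$\fX=\fV\fc$ with $\fc=(A/q)\fx$. Each column of $\fc$, and hence of $\fX$, has
norm at most $\sqrt{P_{\max}}$, so $\fX$ is admissible. The receiver computes
\[
  \bar\fY\triangleq(q/A)\,\fS^{-1}\fU^{\mathsf T}\fY=\fx+\fW .
\]
The entries of $\fW=(q/A)\fS^{-1}\fU^{\mathsf T}\fZ$ are independent and centered,
with variance at most $\kappa q^2$, where $\kappa\triangleq\sigma^2/(A\sigma_r)^2$.
By Chebyshev's inequality,
\begin{equation}
  \Pr\big(|\ip{\fW}{\fu}|\ge t\big)\le\frac{\kappa q^2\|\fu\|^2}{t^2}
  \qquad(\fu\in\RR^N,\ t>0).
  \label{Eq.Cheb}
\end{equation}

\section{Main Results}

\subsection{Capacity Theorems}

\begin{theorem}[{Salariseddigh and Deppe \cite[Theorem~1]{SD}}]
\label{Th.Main}
For the channel $\bG$, with a fixed matrix of rank $r$, white Gaussian noise and
a peak-amplitude constraint,
\[
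  \frac r4\le\CI(\bG)\le\frac r2 .
\]
\end{theorem}

\begin{proof}
See Subsection~\ref{Sec.Conv} for the upper bound and Subsection~\ref{Sec.Ach}
for the lower bound.
\end{proof}

\begin{theorem}
\label{Th.Sharp}
For the same channel, fix $e_1,e_2>0$ with $e_1+e_2<1$, and let $M_n^*$ be the
largest size of an $(n,M,e_1,e_2)$-code. Then
\[
  \log M_n^*=\frac r2\,n\log n+O(n),
\]
where the implied constant depends on $\fH,\sigma,P_{\max},e_1,e_2$. Consequently,
$\CI(\bG)=r/2$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{Eq.Upper}. The lower bound is proved in the Appendix.
\end{proof}

It is observed in \cite{SD} that a finite second-order rate requires two bounds
with a common leading coefficient, and Theorem~\ref{Th.Sharp} provides them. We
claim no priority for the first-order value $r/2$, which follows from the scalar
results of \cite{Optimal,Bernoulli} after diagonalizing the channel. We do not
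know of an earlier proof of the $O(n)$ remainder, but we have not compared it with
the finite-blocklength estimates of \cite{HB}.

\subsection{Converse Proof via Rounding}
\label{Sec.Conv}

Take a code with $e_0\triangleq1-e_1-e_2>0$, and put
$\fc_i=\fV^{\mathsf T}\fX_i$, so that $\fH\fX_i=\fU\fS\fc_i$. The columns of
$\fX_i$ have norm at most $B\triangleq\sqrt{N_TP_{\max}}$, so
$\fc_i\in[-B,B]^N$.

For $i\ne j$, the means of $P_i$ and $P_j$ are at distance
$\Delta\le\sigma_1\|\fc_i-\fc_j\|$. The difference
$P_i(\mathcal D)-P_j(\mathcal D)$ is largest when $\mathcal D$ is the set where
$P_i$ has the greater density, that is, the set of points nearer to the mean of
$P_i$. Hence
\[
  e_0\le P_i(\mathcal D_i)-P_j(\mathcal D_i)
  \le\Phi\Big(\frac{\Delta}{2\sigma}\Big)-\Phi\Big(-\frac{\Delta}{2\sigma}\Big)
  \le\frac{\Delta}{\sigma}.
\]
Thus $\|\fc_i-\fc_j\|\ge\rho\triangleq e_0\sigma/\sigma_1$, and the two codewords
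differ by at least $\rho/\sqrt N$ in some entry. They remain distinct when every
entry is rounded down to the grid $-B+(\rho/\sqrt N)\mathbb Z$. Counting grid
points gives
\begin{equation}
  \log M\le N\log\Big(1+\frac{2B\sqrt N}{\rho}\Big)=\frac r2\,n\log n+O(n).
  \label{Eq.Upper}
\end{equation}
Therefore $\CI(\bG)\le r/2$. \qed

\subsection{Achievable Coding Scheme with Equal Norms}
\label{Sec.Ach}

Fix $0<\delta<1/4$ and let $q=\lceil N^{1/4-\delta}\rceil$. Choose a maximal subset
of $\{0,\dots,q-1\}^N$ in which any two words differ in at least $\delta N$
positions. Let $\mathcal C$ consist of its words of the most frequent norm, sent
as in Subsection~\ref{Sec.Enc}. The decoder accepts the candidate
$\fx\in\mathcal C$ if and only if
\begin{equation}
  \ip{\fx-\bar\fY}{\fx}<\delta N/4 .
  \label{Eq.Test}
\end{equation}

\textbf{Rate Analysis.}
At most $2^Nq^{\delta N}$ words differ from a given word in fewer than $\delta N$
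positions: choose the positions, then the new letters. The maximal subset
therefore has at least $q^{(1-\delta)N}/2^N$ words. Their squared norms are
integers in $[0,Nq^2)$, so
\begin{equation}
  \log|\mathcal C|\ge\log\frac{q^{(1-\delta)N}}{2^N\,Nq^2}
  =\Big((1-\delta)\big(\tfrac14-\delta\big)+o(1)\Big)\,rn\log n .
  \label{Eq.Rate}
\end{equation}

\textbf{Error Analysis.}
If $\fx'\in\mathcal C$ is sent, the left side of \eqref{Eq.Test} equals
$\ip{\fx-\fx'}{\fx}-\ip{\fW}{\fx}$. The first term vanishes when $\fx'=\fx$. When
$\fx'\ne\fx$, the equality $\|\fx\|=\|\fx'\|$ gives
\begin{equation}
  \ip{\fx-\fx'}{\fx}=\tfrac12\|\fx-\fx'\|^2\ge\delta N/2 .
  \label{Eq.Key}
\end{equation}
An error of either type thus forces $|\ip{\fW}{\fx}|\ge\delta N/4$. By
\eqref{Eq.Cheb} and $\|\fx\|^2\le Nq^2$, its probability is at most
$16\kappa q^4/(\delta^2N)$, which tends to zero. Letting $\delta\downarrow0$ in
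\eqref{Eq.Rate} yields $\CI(\bG)\ge r/4$, and Theorem~\ref{Th.Main} is proved. \qed

\section{Conclusions and Perspectives}

Both bounds of Theorem~\ref{Th.Main} reduce to counting points of a grid.
Equalizing norms makes a linear decoder available inside the cube, and doing so at
every scale reaches the converse. The lower bounds use the noise only through
\eqref{Eq.Cheb}. They therefore hold for any centered additive noise that is
independent of the input and whose block covariance is at most
$\sigma^2\mathbf I$.

\subsection{Open Problems}

By Theorem~\ref{Th.Sharp}, the sequence $(\log M_n^*-\frac r2n\log n)/n$ is
bounded for fixed error bounds. We do not know whether it converges, and we have
not optimized the constants. Our codebooks are obtained by existence arguments. It
would be useful to attain the same size with an efficient encoder.

\appendix[Proof of Theorem~\ref{Th.Sharp}; Equal Norms at Every Scale]

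We apply the argument of Subsection~\ref{Sec.Ach} to each binary digit. For
$j\ge0$ let
\[
  a_j\triangleq2^{j+1}-(3/2)^j,\qquad \delta_j\triangleq(j+2)^{-2}.
\]
The weights $a_j$ are positive. They grow like powers of two, but each exceeds the
sum of its predecessors by a growing margin. Indeed,
$\sum_{i<j}a_i=2^{j+1}-2(3/2)^j$, so
\begin{equation}
  a_j-\sum_{i<j}a_i=(3/2)^j,\qquad \sum_{i\le j}a_i<2^{j+2}.
  \label{Eq.Weights}
\end{equation}

\textbf{Codebook.}
Let $\mathcal B_j\subseteq\{0,1\}^N$ be a maximal set in which any two words differ
in at least $\delta_jN$ positions. For $0<\delta\le1/2$, a Hamming ball of radius
$\delta N$ has at most $2^{h(\delta)N}$ words. (Flip each bit of the center
independently with probability $\delta$; every word of the ball then has
probability at least $2^{-h(\delta)N}$.) Hence
$|\mathcal B_j|\ge2^{(1-h(\delta_j))N}$.

Let $L\ge1$ be an integer, to be chosen below. To a tuple
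$(\fb_0,\dots,\fb_{L-1})\in\mathcal B_0\times\dots\times\mathcal B_{L-1}$ associate
the partial sums and the codeword
\[
  \fx_j\triangleq\sum_{i\le j}a_i\fb_i\quad(0\le j<L),\qquad
  \fx\triangleq\fx_{L-1}.
\]
By \eqref{Eq.Weights}, $\|\fx_j\|^2\le4^{j+2}N$, and $\fx\in[0,q]^N$ with
$q=2^{L+1}$. We send $\fx$ as in Subsection~\ref{Sec.Enc}.

The Gram matrix $(\ip{\fb_i}{\fb_k})_{i,k<L}$ takes at most $(N+1)^{L^2}$ values.
The messages are the tuples with the most frequent Gram matrix. For each $j$, the
norm $\|\fx_j\|$ is then the same for all messages, and their number $M$ satisfies
\begin{equation}
  \log M\ge NL-N\sum_{j\ge0}h(\delta_j)-L^2\log(N+1).
  \label{Eq.Size}
\end{equation}
The series converges because $h(\delta)\le\delta\log(e/\delta)$.

\textbf{Error Analysis.}
Put $t_j\triangleq\frac14\delta_jN(9/4)^j$. The decoder accepts the candidate
$\fx$ if and only if
\[
  \ip{\fx-\bar\fY}{\fx_j}<t_j\qquad\text{for all }0\le j<L .
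\]
If $\fx$ is sent, rejection forces $|\ip{\fW}{\fx_j}|\ge t_j$ for some $j$.

Suppose that a different message, marked by primes, is sent. Let $j$ be the
largest index with $\fb_j\ne\fb_j'$, so that $\fx-\fx'=\fx_j-\fx_j'$. By
\eqref{Eq.Weights}, this difference has absolute value at least $(3/2)^j$ in every
position where $\fb_j$ and $\fb_j'$ differ. There are at least $\delta_jN$ such
positions. Since $\|\fx_j\|=\|\fx_j'\|$, we get, as in \eqref{Eq.Key},
\[
  \ip{\fx-\fx'}{\fx_j}=\tfrac12\|\fx_j-\fx_j'\|^2\ge2t_j .
\]
So acceptance of $\fx$ also forces $|\ip{\fW}{\fx_j}|\ge t_j$. By \eqref{Eq.Cheb}
and the union bound, each error probability is at most
\[
  \sum_{j<L}\frac{\kappa q^2\,4^{j+2}N}{t_j^2}\le\frac{Kq^2}{N},
  \qquad
  K\triangleq256\,\kappa\sum_{j\ge0}(j+2)^4\Big(\frac{64}{81}\Big)^{j}<\infty .
\]

\textbf{Rate Analysis.}
Let $L$ be the largest integer with $K4^{L+1}\le N\min(e_1,e_2)$. For large $n$ we
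have $L\ge1$, and both error requirements hold. As $L=\frac12\log N+O(1)$,
inequality \eqref{Eq.Size} gives
\[
  \log M\ge\frac N2\log N-O(N)=\frac r2\,n\log n-O(n).
\]
Together with \eqref{Eq.Upper}, this proves Theorem~\ref{Th.Sharp}. \qed

\end{document}
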